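\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal I}

\begin{document}
\begin{center}
{\Large\bf False Detection Probability of the Moving $t$ Chart\\ When the Variance Is Not Constant}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
ABSTRACT
\end{center}
\begin{quote}
At the usual levels, a single $t$ test stays valid for normal observations with arbitrary unequal variances. We ask whether the same is true of the moving $t$ chart, and so of the adjusted signed likelihood ratio chart for a normal mean. For window width $w$ and a high alarm limit $b$, the answer changes when $w$ is of order $b^4$. We first give the false detection probability (FDP) along a given variance path and then maximize it over all paths. For normal data and long horizons, constant variance is asymptotically least favourable if $w/b^4$ has a limit in $(0,1/7]$, and is not if the limit exceeds $1/4$. For slowly varying variance the critical ratio is exactly $1/4$. When $w/b^4\to\infty$, the largest FDP over $L$ steps is asymptotic to $(4/e)Lb^{-3}\phi(b)$, which is free of $w$ and exceeds the nominal value by an unbounded factor. The results hold for general symmetric sub-Gaussian errors, with constants determined by the kurtosis.
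\end{quote}

\noindent{\bf Key Words:} Adjusted signed likelihood ratio; False detection probability; Least favourable variance; Moving $t$ chart; Self-normalized sum.

\section{Introduction}

Suppose that a data stream is monitored for a transient increase of its mean, and that in the absence of a signal $X_i=\sigma_i\xi_i$. The $\xi_i$ are i.i.d.\ and symmetric, with $P(\xi=0)=0$, $E\xi^2=1$, $E\xi^4=\gamma$ and $Ee^{c\xi^2}<\infty$ for some $c>0$. The normal model has $\gamma=3$. The variances $v_i=\sigma_i^2>0$, $1-w\le i\le L$, form an unknown path $v$. For the window $I_t=\{t-w+1,\dots,t\}$, put $S_t=\sum_{I_t}X_i$ and $Q_t=\sum_{I_t}X_i^2$. The moving $t$ chart, in self-normalized form, stops at
\[
\tau=\inf\{t\ge1:\ T_t>b\},\qquad T_t=S_t/\sqrt{Q_t},
\]
and its false detection probability (FDP) is $P_v(\tau\le L)$.

Wu (2022, Example 4) proposed the adjusted signed likelihood ratio $R_t^*$, a function of $T_t$, for this problem and applied it to stock returns. That paper suggests that the nuisance parameter need not stay fixed, but evaluates the FDP only when it does. For one window there is good reason to expect robustness. Efron (1969) studied the $t$ test under sign symmetry, and Bakirov and Sz\'ekely (2006) proved that for normal data equal variances are least favourable at two-sided levels up to about $0.083$. In this paper we ask whether constant variance is also least favourable for the chart and, if it is not, how large the FDP can be.

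For identically distributed data, boundary crossing by moving likelihood ratios is treated by Chan and Lai (2003). Moderate deviations of one self-normalized sum are given by Shao (1999), Jing, et al.\ (2003) and Wang (2011), and those of maximal partial sums with a common normalizer by Liu, et al.\ (2013, 2026). For heteroscedastic scans, Walther (2022) combined single window bounds by Bonferroni's inequality, and K\"ohne and Mies (2025) calibrated a multiscale statistic under local stationarity. We have not found the least favourable variance path for a moving window discussed in the literature.

Throughout, $b\to\infty$ with
\begin{equation}\label{regime}
b^4=O(w),\qquad w\le L\le b^{C_1}
\end{equation}
for some fixed $C_1$. With $\phi$ the standard normal density, we write
\[
\kappa=\frac{\gamma b^4}{12w},\qquad p_0=\frac Lw\,b\phi(b)e^{-\kappa}.
\]
Thus $\kappa$ is bounded. It will turn out that $p_0$ is the asymptotic FDP under constant variance.

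In Section 2, we express the FDP along a regular path as $p_0$ times an explicit average. In Section 3, we show that irregular paths gain nothing more, and prove two inequalities for this average. The main result is Theorem 3. For long horizons, constant variance is least favourable exactly when $\kappa$ is at least a critical value, which lies in $[1,7/4]$ and equals 1 for slowly varying paths. As $\kappa\to0$, the FDP can be inflated by the factor $1/(e\kappa)$ and asymptotically by no more. Section 4 gives two extensions and states what remains open.

\section{FDP along a Given Variance Path}

Extend the path to real arguments by $v(s)=v_{\lceil s\rceil}$. Let $V(t)=\int_{t-w}^tv(s)ds$, $W(t)=\int_{t-w}^tv(s)^2ds$, and
\[
A(t)=\frac{w\{v(t)+v(t-w)\}}{2V(t)},\quad B(t)=\frac{wW(t)}{V(t)^2}\ge1,\quad
\I_\kappa(v)=\frac1L\int_0^LAe^{-\kappa(B-1)}dt .
\]
Here $A/w$ is the rate at which the variance in the window is renewed, and $w/B$ is the effective sample size. For a constant path $A=B=1$. Faster renewal gives the chart more chances to cross the limit, while a smaller effective sample lightens the tail of $T_t$.

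We write $\ell=\ln b$, $K=\ell^3$ and $\varepsilon=\ell^{-4}$. The positive constants $c,C$ may change from line to line. They and all $o(1)$ terms are uniform over the paths under consideration.

As is usual for self-normalized sums (Shao (1999)), we compare $T_t$ with
\[
M_t=\theta S_t-\theta^2Q_t/2=\sum_{i\in I_t}Y_i,\qquad Y_i=u_i\xi_i-u_i^2\xi_i^2/2,\quad u_i=\theta\sigma_i .
\]
For every $\theta>0$, $M_t>b^2/2$ implies $T_t>b$. By symmetry, $m_i=Ee^{Y_i}\le1$. Since $Y_i\le1/2$, Taylor's formula gives, for small $u_i$,
\[
\ln m_i=-\gamma u_i^4/12+O(u_i^6),\qquad Ee^{Y_i/2}\le e^{-u_i^2/9},\qquad Ee^{2Y_i}\le e^{Cu_i^2}.
\]
To \emph{tilt} index $i$ is to give it the density $e^{Y_i}/m_i$. Then $Y_i$ has mean $u_i^2/2+O(u_i^4)$, variance $u_i^2+O(u_i^4)$ and $k$th absolute moment $O(u_i^k)$. Also, Chernoff's bound for the random signs gives
\begin{equation}\label{chern}
P\big(T_t>b\ \big|\ |X_i|,\,i\in I_t\big)\le\exp\Big\{-\frac{b^2}2-\sum_{i\in I_t}\chi(b^2X_i^2/Q_t)\Big\},
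\end{equation}
where $\chi(z)=z/2-\ln\cosh\sqrt z$ is increasing and convex, and $\chi(z)\ge c\min(z,z^2)$.

A \emph{block} is a set of times $J=\{t_0,\dots,t_1\}$ with $0\le t_1-t_0<w$, together with a value of $\theta$. Its \emph{moving} indices are $k$ and $k-w$ for $t_0<k\le t_1$, and $K_J$ is half the sum of $u_i^2$ over them. The following lemma separates the common part of the windows from the moving part, as in the localization method of Siegmund, et al.\ (2010).

\medskip
\noindent{\bf Lemma 1.} {\it Let $K_J\le2K$, and let $H\subset I_{t_0}$ contain no moving index. Assume that $u_i^2\le2\varepsilon$ on $(I_{t_0}\cup I_{t_1})\setminus H$ and that
\[
\sum_{I_{t_0}\setminus H}u_i^2=b^2+O(\ell^C),\qquad D:=\sum_{I_{t_0}\setminus H}u_i^4\le\ell^2,\qquad\sum_H\min(u_i^2,1)=O(\ell^C).
\]
Put $\pi_J=b^{-1}\phi(b)e^{-\gamma D/12}$. Then
\begin{equation}\label{up}
P(\max_JT_t>b)\le(1+o(1))(K_J+2)\pi_J .
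\end{equation}
If $H$ is empty and $K_J\to\infty$, then}
\begin{equation}\label{low}
P(\max_JM_t>b^2/2)\ge(1-o(1))K_J\pi_J .
\end{equation}

\noindent{\em Proof.} Write $M_t=Y^{\circ}+Y^H+M_t'$. The three independent terms come from the non-moving indices outside $H$, from $H$, and from the moving indices. The sum of $u_i^4$ over the moving indices is at most $8\varepsilon K\to0$.

Over the indices of $Y^\circ$ we have $\sum u_i^6\le2\varepsilon\ell^2\to0$, so $\prod m_i=e^{-\gamma D/12+o(1)}$. When these indices are tilted, $Y^\circ$ has mean $b^2/2+O(\ell^C)$ and variance $b^2+O(\ell^C)$. The Cauchy--Schwarz inequality gives $\sum u_i^3=O(b\ell)$, so the Berry--Esseen error is $O(\ell/b^2)=o(1/b)$. Now $P(Y^\circ>z)$ is $e^{-z}\prod m_i$ times the tilted mean of $e^{z-Y^\circ}1\{Y^\circ>z\}$, a function of $Y^\circ$ with total variation 2. Hence, uniformly in real $y$,
\begin{equation}\label{core}
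P(Y^\circ>b^2/2-y)\le(1+o(1))\pi_Je^y,
\end{equation}
with asymptotic equality uniformly for $|y|\le\sqrt b$.

Next consider $G=\max_Je^{M_t'}$. Let $Y_i'=Y_i-\ln m_i$, $\zeta_k=Y_k'-Y_{k-w}'$ and $Z_t=\exp\sum_{t_0<k\le t}\zeta_k$, with running maximum $Z_t^*$. Let $\tilde P$ tilt only the leaving indices $k-w$, and let $\hat P$ tilt only the entering indices $k$. Then $EG=(1+o(1))\tilde EZ_{t_1}^*$, and $Z_t$ is the likelihood ratio martingale of $\hat P$ with respect to $\tilde P$. Put $d_k=\ln(Z_k^*/Z_{k-1}^*)$, so that $0\le d_k\le|\zeta_k|$ and $Z_k^*-Z_{k-1}^*=Z_k(1-e^{-d_k})$. It follows that
\[
\tilde EZ_{t_1}^*=1+\sum_k\hat E(1-e^{-d_k}),\qquad
\sum_k\hat Ed_k=K_J+o(1)+\hat E\ln(Z_{t_1}^*/Z_{t_1}).
\]
Under $\hat P$, $Z_t/Z_{t_1}$ is a mean one martingale in reversed time. By Doob's inequality the last expectation lies in $[0,1]$. Thus $EG\le(1+o(1))(K_J+2)$. For any fixed $\eta\in(0,1)$ we have $1-e^{-d}\ge(1-\eta)d-d^4/\eta^2$, and $\sum\hat E\zeta_k^4\to0$. Thus $EG\ge(1-o(1))K_J$ when $K_J\to\infty$.

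Doob's $L^2$ inequality, applied separately to the entering and leaving indices, gives $EG^2\le16e^{CK}$. So $E[G;|\ln G|>\sqrt b]\le e^{-\sqrt b}(1+EG^2)\to0$, and \eqref{low} follows from the equality case of \eqref{core}. Since $Ee^{Y^H}\le1$, \eqref{core} also bounds $P(\max_JM_t>b^2/2-2/b)$ by the right side of \eqref{up}.

It remains to pass from $M_t$ to $T_t$. The set $H_1=\{i\in H:u_i>1\}$ has $O(\ell^C)$ elements. For $t\in J$ write $\theta^2Q_t=z_1+z_2$, where $z_1$ comes from $H_1$. Bernstein's inequality gives $P(|z_2-b^2|>\sqrt b)\le2e^{-c\sqrt b}$. If $|z_2-b^2|\le\sqrt b<z_1$, some $i\in H_1$ has $b^2X_i^2/Q_t\ge\sqrt b/(2|H_1|)$. By \eqref{chern}, these two cases contribute at most $\exp(-b^2/2-b^{1/3})$ to $P(T_t>b)$, which is $o(\pi_J)$ even after summing over $J$. In the remaining case $|\theta^2Q_t-b^2|\le2\sqrt b$, and $T_t>b$ implies
\[
M_t>b^2/2-(\theta\sqrt{Q_t}-b)^2/2\ge b^2/2-2/b .
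\]
This proves \eqref{up}. \qed

\medskip
If $H$ is empty, then $\theta^2V(t)=b^2+O(\ell^C)$ and $\theta^4W(t)=D+o(1)$ on $[t_0,t_1]$. Therefore $\kappa B(t)=\gamma D/12+o(1)$ there, and
\begin{equation}\label{riem}
K_J\pi_J=(1+o(1))\frac{b\phi(b)}w\int_{t_0}^{t_1}Ae^{-\kappa B}dt .
\end{equation}
For general $H$, \eqref{riem} holds if $A$ and $B$ are computed after the $v_i$, $i\in H$, have been replaced by sufficiently small positive numbers.

We call a path \emph{regular} if $v_i\le C_2b^{-4}V(t)$ for all $i\in I_t$ and $t=0,\dots,L$, where $C_2$ is fixed. By \eqref{regime}, this includes paths whose variance ratios within a window are bounded.

\medskip
\noindent{\bf Theorem 1.} {\it Under \eqref{regime}, uniformly over regular paths,}
\[
P_v(\tau\le L)=(1+o(1))\,p_0\,\I_\kappa(v).
\]

\noindent{\em Proof.} We use the double sum method of Pickands (1969) with the clock $a(t)=b^2w^{-1}\int_0^tA(s)ds$. By regularity, $\kappa B$ is bounded and the clock advances by $O(b^{-2})$ per observation. Also $|(\ln V)'|\le2a'/b^2$. Over any $w$ steps the clock advances by at least $b^2/4$. Indeed, otherwise $V\le e^{1/2}V(t)$ on $[t,t+w]$, and the leaving observations alone would contribute at least $b^2e^{-1/2}/2>b^2/4$.

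Cover $[1,L]$ by blocks of clock length $K+o(1)$, the last possibly shorter, and take $\theta^2=b^2/V(t_0)$ in each. Lemma 1 applies with $H$ empty, and $K_J\sim K$ except in the last block. That block is negligible because $a(L)\ge b^2/4$. Summing \eqref{up} and using \eqref{riem} gives the upper bound.

For the lower bound, separate the blocks by gaps of clock length between $\ell^2$ and $2\ell^2$. The gaps carry a vanishing fraction of the integral. By \eqref{low} and \eqref{riem}, the probabilities of the events $\{\max_JM_t>b^2/2\}$ add up to at least $(1-o(1))p_0\I_\kappa(v)$, and $p_0\I_\kappa(v)\ge cb\phi(b)$.

Let $t<t'$ lie in different blocks. Let $h$ be the fraction of $V(t)$ coming from $I_t\setminus I_{t'}$, and $h'$ the fraction of $V(t')$ coming from $I_{t'}\setminus I_t$. If both are below $1/2$, the common indices keep $V\ge\max(V(t),V(t'))/2$ on $[t,t']$, so that $a(t')-a(t)\le b^2(h+h')$. In all cases, therefore, $b^2(h+h')\ge\ell^2$. Define $M_t$ and $M_{t'}$ with the $\theta$ of their own blocks. In $Ee^{(M_t+M_{t'})/2}$, a common index gives a factor at most 1 by the Cauchy--Schwarz inequality, and any other index gives at most $e^{-u_i^2/9}$. Hence
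\[
P(M_t>b^2/2,\ M_{t'}>b^2/2)\le e^{-b^2/2-c\ell^2}.
\]
There are at most $b^{2C_1}$ pairs, so Bonferroni's inequality completes the proof. \qed

\medskip
The factor $A$ is the one expected from the theory of locally stationary Gaussian processes (H\"usler (1990)). Its integral is unbounded over paths, so a Gaussian approximation alone cannot identify the worst case.

\medskip
\noindent{\bf Remark.} In the normal model the results apply to the chart $R_t^*>b_*$. For $T_t>0$, the formulas of Wu (2022) read $R_t^*=R_t+R_t^{-1}\ln(U_t/R_t)$, with $R_t^2=-w\ln(1-T_t^2/w)$ and $U_t^2=T_t^2(1-T_t^2/w)$. From $ze^{-z}\le1-e^{-z}\le z$ we get $(1-1/w)R_t\le R_t^*\le R_t$. So the alarm region lies between two regions $T_t>b$, both with $b^2=b_*^2-b_*^4/(2w)+o(1)$. For these, $p_0\sim Lb_*\phi(b_*)/w$. This is the nominal FDP of Wu (2022), whose overshoot factor tends to 1 under \eqref{regime}.

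\medskip
\noindent{\bf Example 1.} (One jump) Let the variance change from 1 to a fixed $q\ne1$ at time 0, with $L=w$ and $\kappa\to0$. Then $\I_\kappa(v)\to(q+1)\ln q/(2(q-1))>1$. Tripling the standard deviation raises the FDP by the factor 1.37.

\medskip
\noindent{\bf Example 2.} (Small oscillation) Let $v_i=1+\delta\cos(2xi/w)$, $\kappa\to\kappa_0$ and $L/w\to\infty$. With $s=\sin x/x$, averaging the expansions of $A$ and $B$ over a period gives
\[
\lim\I_\kappa(v)=1+\frac{\delta^2}2\{s^2-s\cos x-\kappa_0(1-s^2)\}+O(\delta^3).
\]
The expression in braces is $(1-\kappa_0)x^2/3+O(x^4)$. So for $\kappa_0<1$, slow oscillations of arbitrarily small amplitude raise the FDP.

\medskip
\noindent{\bf Example 3.} (Exponential trend) Let $v_i=e^{\lambda i/w}$. Up to factors $1+O(\lambda/w)$, both $A$ and $B$ equal $y=(\lambda/2)\coth(\lambda/2)$. For $\kappa<1$, the function $ye^{-\kappa(y-1)}$ is largest at $y=1/\kappa$. The corresponding path has $\lambda/w=O(b^{-4})$ and is regular, and
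\begin{equation}\label{expo}
\I_\kappa(v)\sim\frac{e^{\kappa-1}}\kappa,\qquad P_v(\tau\le L)\sim\frac{12}{e\gamma}\,\frac{L\phi(b)}{b^3}.
\end{equation}

\section{Least Favourable Variance Paths}

\subsection{Arbitrary paths}

For an arbitrary path a few observations may dominate a window, and Theorem 1 does not apply. We show that such observations can be removed.

\medskip
\noindent{\bf Theorem 2.} {\it Under \eqref{regime}, with both suprema taken over all positive paths,}
\[
\sup_vP_v(\tau\le L)\le(1+o(1))\,p_0\sup_v\I_\kappa(v)+o(Lb^{-3}\phi(b)).
\]

\noindent{\em Proof.} Fix $v$. For $t=1,\dots,L$, define $\theta_t>0$ by $\sum_{I_t}\min(\theta_t^2v_i,1)=b^2$. Call $t$ \emph{good} if $\sum_{I_t}\min(\theta_t^4v_i^2,1)\le\ell^2$.

\emph{Step 1: times that are not good.} Take $\theta=\theta_t$ and $F=\{i\in I_t:u_i\ge1\}$, so that $|F|\le b^2$. By Bernstein's inequality, $\theta^2\sum_{I_t\setminus F}X_i^2\le2b^2$ except with probability $e^{-cb^2}$. If this holds and $\theta^2Q_t>4b^2$, then $F$ carries at least half of $Q_t$. By convexity the sum in \eqref{chern} is then at least $b^2\chi(1/2)$. If $\theta^2Q_t\le4b^2$, that sum is at least $\sum\chi(u_i^2\xi_i^2/4)$, and
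\[
\prod_{I_t}Ee^{-\chi(u_i^2\xi_i^2/4)}\le\exp\Big\{-c\sum_{I_t}\min(u_i^4,1)\Big\}\le e^{-c\ell^2}.
\]
So the times that are not good contribute at most $Le^{-b^2/2-c\ell^2}$ to the FDP.

\emph{Step 2: heavy indices.} Call $i$ \emph{heavy} if $\theta_t^2v_i>\varepsilon$ for some good $t$ with $i\in I_t$. We use twice the fact that a good window has at most $4\ell^{10}$ indices with $\theta_t^2v_i>\varepsilon/2$.

Sort the good times into \emph{groups} by the values of $\lfloor t/w\rfloor$ and $\lfloor\log_2\theta_t^2\rfloor$. For good $t$, the indices of $I_t$ with $b^2/(4w)\le\theta_t^2v_i<1$ contribute at least $b^2/2$ to the equation for $\theta_t$. By the Cauchy--Schwarz inequality there are at least $b^4/(4\ell^2)$ of them. Choose one $t$ from each group. A given index is then counted for $O(\ln w)=O(\ell)$ groups, so there are $O(\ell^3L/b^4)$ groups. All windows of a group are covered by its first and last windows, and their $\theta_t^2$ differ by a factor less than 2. Each group thus creates at most $8\ell^{10}$ heavy indices, and there are $O(\ell^{13}L/b^4)$ heavy indices in all.

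Now fix a good $t$ and $z>0$. A heavy $i\in I_t$ with $z<v_i\le2z$ belongs to $I_{t'}$ for some good $t'$ with $\theta_{t'}^2>\varepsilon/(2z)$. Among the good times with this last property, take the nearest to $t$ on each side, allowing $t$ itself. One of their windows contains $i$, and there $\theta_{t'}^2v_i>\varepsilon/2$. So there are at most $8\ell^{10}$ such $i$. Summing over $z=2^{-k}\theta_t^{-2}$, $k\ge1$, and adding the at most $\ell^2$ indices with $\theta_t^2v_i>1$, we obtain
\begin{equation}\label{heavy}
\sum_{i\in I_t,\ i\ \rm heavy}\min(\theta_t^2v_i,1)=O(\ell^{10}).
\end{equation}

\emph{Step 3: blocks.} Let $t_0$ be the first good time not yet covered, let $t_+$ be the last time of its group, and put $\theta=\theta_{t_0}$. Take the largest $t_1\in[t_0,t_+]$ for which $K_J\le K$ and no moving index is heavy. Repeat until all good times are covered. Every index of $I_{t_0}\cup I_{t_+}$ that is not heavy has $u_i^2\le2\varepsilon$. By \eqref{heavy}, Lemma 1 applies with $H$ the set of heavy indices in $I_{t_0}$.

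If $K_J<K-2\varepsilon$, then either $t_1=t_+$ or one of $t_1+1$ and $t_1+1-w$ is heavy. There are $O(\ell^{13}L/b^4)$ such blocks, and by \eqref{up} they contribute $O(\ell^{16}Lb^{-5}\phi(b))$. For all other blocks $K_J+2\sim K_J$. Let $\tilde v$ be $v$ with every heavy entry replaced by a sufficiently small positive number. Since the blocks are disjoint, \eqref{up} and \eqref{riem} bound their total contribution by $(1+o(1))p_0\I_\kappa(\tilde v)$. \qed

\subsection{Two inequalities for moving windows}

The problem is now deterministic. In this subsection time is rescaled so that $w=1$, and $v$ is any positive step function on $[-1,n]$. The integral of $A$ is a continuous relative of the Shapiro--Diananda cyclic sums, for which lower bounds are studied by Sadov (2016) and Sheremet (2026). We need upper bounds, which exist only because of the weight.

\medskip
\noindent{\bf Lemma 2.} {\it The inequality
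\begin{equation}\label{ineq}
\int_0^nAB^{-k}dt\le n+1
\end{equation}
holds for every $v$ when $k=7/4$. It also holds for $1<k\le2$ if $v(t)/v(s)\le q$ whenever $|t-s|\le1$, where $(q-1)^2\le8qk(k-1)$.}

\medskip
\noindent{\em Proof.} Reflect $v$ at $-1$ and $n$ to obtain a function of period $2(n+1)$. This preserves the condition on ratios. Since reversing a window changes neither $A$ nor $B$, it suffices to show that the average of $AB^{-k}$ over a period is at most 1.

We let the window grow from length 0 to length 1. For $0<t-s\le1$, put $V=\int_s^tv$, $W=\int_s^tv^2$ and
\[
N=V^2/W,\quad\Delta=t-s-N,\quad x=1-v(s)V/W,\quad y=1-v(t)V/W .
\]
In the least squares regression of the constant 1 on $v$ over $[s,t]$, $\Delta$ is the residual sum of squares and $x,y<1$ are the end residuals. We have $\Delta\ge0$ and $N\le1-\Delta$. Away from the jumps of $v$,
\begin{equation}\label{deriv}
\partial_tN=1-y^2,\qquad\partial_t\Delta=y^2,\qquad N\partial_tx=-(1-x)(1-y)y .
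\end{equation}
The same formulas hold for $-\partial_s$ with $x$ and $y$ exchanged. For $g=g(x,N,\Delta)$, write $\bar g=g(y,N,\Delta)$ and ${\cal D}g=\partial_tg-\partial_s\bar g$. Then
\begin{align*}
{\cal D}(Nx)&=(x+y)^2-2xy(x+y),\\
{\cal D}(Nx^2)&=3(x^2+y^2)-2(x+y)^2+4xy(x+y)-6x^2y^2 .
\end{align*}
With $\eta=k-1$ and a constant $\mu\ge0$, take
\[
g=(1-\Delta)^{\eta-1}N(x-\mu x^2)+1-(1-\Delta)^\eta .
\]
Writing $d=(1-\eta)N/(1-\Delta)\in[0,1]$, we find
\begin{align}
(1-\Delta)^{1-\eta}\,{\cal D}g={}&(1+2\mu)(x+y)^2-(2+4\mu-d)xy(x+y)\nonumber\\
&+2\mu(3-d)x^2y^2+(\eta-3\mu)(x^2+y^2).\label{poly}
\end{align}

For $k=7/4$ choose $\mu=1/4$. The right side of \eqref{poly} becomes
\[
\frac{3-d}2(x+y-xy)^2+\frac d2(x+y)^2\ge0 .
\]
For the second assertion choose $\mu=0$. If $x,y\le0$, every term of \eqref{poly} is nonnegative. If $0\le x,y<1$, the sum is nonnegative because $x+y\ge2xy$. If $p=-xy>0$, it equals
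\[
k(x+y)^2+(2-d)p(x+y)+2\eta p\ \ge\ 2\eta p-p^2/k .
\]
The ratio of $1-x$ and $1-y$ lies in $[1/q,q]$. Hence $p\le\max_z(z-1)(1-z/q)=(q-1)^2/(4q)\le2k\eta$. So ${\cal D}g\ge0$ in all cases.

The function $g$ is Lipschitz in $t$, $\bar g$ is Lipschitz in $s$, and both tend to 0 with $t-s$. Integrate ${\cal D}g$ over one period of the strip $0<t-s<1$. By Fubini's theorem and periodicity, the average of $g+\bar g$ along $t-s=1$ is nonnegative. On that line $1-\Delta=N=1/B$ and $2-x-y=2AN$, so
\[
g+\bar g\le2-N^\eta(2-x-y)=2-2AB^{-k}.
\]
This proves \eqref{ineq}. \qed

\medskip
The second inequality is for small $\kappa$. It adapts the completion of a square that proves Hardy's inequality.

\medskip
\noindent{\bf Lemma 3.} {\it For every $v$ and every $\kappa>0$,}
\[
\int_0^nAe^{-\kappa(B-1)}dt\le n\,\frac{e^{\kappa-1}}\kappa+\frac{\lceil n\rceil}2\{1+\ln(1+1/\kappa)\}.
\]

\noindent{\em Proof.} It suffices to take $n\le1$, with $v$ extended to $[-1,1]$. For the window $[t-1,t]$, let $\alpha=v(t)V/W$ and $\beta=v(t-1)V/W$. By \eqref{deriv}, $N'=2\alpha-\alpha^2-2\beta+\beta^2$, so that
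\[
4AN=2(\alpha+\beta)=4-N'+\beta^2-(\alpha-2)^2 .
\]
Put $f(N)=e^{-\kappa/N}/N$, which is at most $1/(e\kappa)$. Since $N\le1$ and $\beta^2=Nv(t-1)^2/W$,
\begin{equation}\label{hardy}
Ae^{-\kappa B}\le\frac1{e\kappa}-\frac14f(N)N'+\frac{e^{-\kappa}}4\,\frac{v(t-1)^2}{W(t)} .
\end{equation}
Choose $t^*\in(0,1)$ with $\int_0^{t^*}v^2=\int_{t^*-1}^0v^2$. On $[t^*,1]$, $W$ is at least this common value, so $\int_{t^*}^1v(t-1)^2W^{-1}dt\le1$. The integral of $f(N)N'$ over any interval has absolute value at most
\[
\int_0^1f(z)dz=e^{-\kappa}\int_0^\infty e^{-z}\ln(1+z/\kappa)dz\le e^{-\kappa}\ln(1+1/\kappa),
\]
by Jensen's inequality. Thus the last two terms of \eqref{hardy} contribute at most $e^{-\kappa}\{1+\ln(1+1/\kappa)\}/4$ on $[t^*,1]\cap[0,n]$. The same argument in reversed time applies on $[0,t^*]\cap[0,n]$. Add the two bounds and multiply by $e^\kappa$. \qed

\subsection{The critical window width}

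Let $\Gamma_\kappa(n)$ be the supremum over $v$ of the integral in Lemma 3. It is finite, nondecreasing and subadditive in $n$, so
\[
\Lambda(\kappa)=\lim_{n\to\infty}\Gamma_\kappa(n)/n
\]
exists. Constant paths give $\Lambda\ge1$. The integrand is nonincreasing and convex in $\kappa$. So is $\Lambda$, which is therefore continuous on $(0,\infty)$. It does not depend on the law of $\xi$.

\medskip
\noindent{\bf Theorem 3.} {\it Assume \eqref{regime}, and let $\bar P$ be the supremum of $P_v(\tau\le L)$ over all positive paths.

(i) If $\kappa\to0$, then
\[
\bar P\sim\frac{12}{e\gamma}\,\frac{L\phi(b)}{b^3}\sim\frac{p_0}{e\kappa}.
\]

(ii) If $\kappa\to\kappa_0>0$ and $L/w\to\infty$, then $\bar P/p_0\to\Lambda(\kappa_0)$. There is a constant $\kappa_c\in[1,7/4]$ such that $\Lambda(\kappa)=1$ if and only if $\kappa\ge\kappa_c$. For $0<\kappa\le1$,
\begin{equation}\label{bounds}
0\le\Lambda(\kappa)-\frac{e^{\kappa-1}}\kappa\le\frac12\{1+\ln(1+1/\kappa)\}.
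\end{equation}

(iii) In the setting of (ii), fix $q>1$, and let $\bar P_q$ be the supremum over paths with $v_i/v_j\le q$ for $|i-j|\le w$. If $\kappa_0>1$ and $(q-1)^2\le8q\kappa_0(\kappa_0-1)$, then $\bar P_q/p_0\to1$. If $\kappa_0<1$, then $\liminf\bar P_q/p_0>1$ for every $q>1$.}

\medskip
\noindent{\em Proof.} (i) Lemma 3 with $n=L/w\ge1$ gives $\sup_v\I_\kappa(v)\le(1+o(1))/(e\kappa)$. The upper bound follows from Theorem 2, and \eqref{expo} attains it.

(ii) Here $p_0$ is of order $Lb^{-3}\phi(b)$. Theorem 2 gives $\limsup\bar P/p_0\le\Lambda(\kappa')$ for every $\kappa'\in(0,\kappa_0)$, and we let $\kappa'\uparrow\kappa_0$. Conversely, take an integer $n$ and a positive step function $f$ on $[-1,n]$. Extend it with period $n+1$ and put $v_i=f(i/w)$. This path is regular. By Theorem 1 and bounded convergence, $\liminf\bar P/p_0$ is at least $(n+1)^{-1}\int_0^nAe^{-\kappa_0(B-1)}dt$, computed from $f$. Taking the supremum over $f$ and letting $n\to\infty$ proves the convergence.

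Since $e^{-k(B-1)}\le B^{-k}$, Lemma 2 gives $\Lambda(7/4)=1$. The bounds \eqref{bounds} come from \eqref{expo} and Lemma 3, and they give $\Lambda(\kappa)>1$ for $\kappa<1$. The existence of $\kappa_c$ follows from monotonicity and continuity.

(iii) These paths are regular and have $B\le q$. For $1<\kappa_0\le2$, Lemma 2 with $k=\kappa_0$ gives $\I_\kappa(v)\le1+o(1)$ uniformly, and Theorem 1 applies. Larger $\kappa_0$ are covered by (ii). Constant paths give the matching lower bound. The last assertion follows from Example 2. \qed

\medskip
For normal data $\kappa=b^4/(4w)$. Constant variance is therefore least favourable among all paths when $\lim w/b^4\in(0,1/7]$. If the variance can at most double within a window, (iii) extends this range to $(0,0.236]$, and the end point tends to $1/4$ as $q\downarrow1$. Beyond $1/4$ the nominal FDP is exceeded. For long windows, (i) and Example 3 show that an asymptotically least favourable path has $\ln v_i$ rising by $8/b^4$ per observation.

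For $\kappa\le7/4$, maximizing $B^{7/4}e^{-\kappa(B-1)}$ over $B$ and using Lemma 2 also gives $\Lambda(\kappa)\le(7/(4\kappa))^{7/4}e^{\kappa-7/4}$. Table 1 combines this with \eqref{bounds}.

\begin{table}[ht]
\begin{center}
Table 1. Bounds on the largest inflation factor $\Lambda(\kappa)$ of the FDP\\[2pt]
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$\kappa$ & $\ge1.75$ & 1.5 & 1 & 0.5 & 0.1 & 0.01\\
$w/b^4$ (normal data) & $\le1/7$ & $1/6$ & $1/4$ & $1/2$ & 2.5 & 25\\ \hline
lower bound & 1 & 1 & 1 & 1.21 & 4.06 & 37.1\\
upper bound & 1 & 1.02 & 1.26 & 2.27 & 5.77 & 40.0\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Random Variances and Longer Horizons}

By conditioning, the upper bounds hold for any random variance path independent of the $\xi_i$. More generally, suppose only that the $X_i$ are nonzero and that their joint law is invariant under sign changes. This includes GARCH models with continuous symmetric innovations. Given the $|X_i|$, such data follow our model with $\xi=\pm1$ and $\gamma=1$. By Theorem 3(i), the largest FDP in this whole class is asymptotic to $(12/e)Lb^{-3}\phi(b)$ when $w/b^4\to\infty$, which is three times the value for normal errors.

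The upper limit on $L$ can be relaxed, with $w$ still bounded by a power of $b$. Write $\bar P(L)$ for $\bar P$ and put $L_0=w\lfloor b\rfloor$. Stretches of the chart that are $w$ apart use disjoint observations, so
\[
1-\{1-\bar P(L_0)\}^{\lfloor L/(L_0+w)\rfloor}\le\bar P(L)\le\lceil L/L_0\rceil\bar P(L_0).
\]
Hence the asymptotic formulas for $\bar P$ in Theorem 3(i) and (ii) remain valid for all longer horizons for which they tend to zero.

Two questions remain open. We conjecture that $\kappa_c=1$ and that $\Lambda(\kappa)=e^{\kappa-1}/\kappa$ for $\kappa\le1$. Both would follow from \eqref{ineq} with $k=1$, which we have not proved. Also, \eqref{regime} excludes $w=o(b^4)$, and in particular the case of $w$ proportional to $b^2$ considered by Wu (2022), where the overshoot enters at first order. For small designs such as $w=20$ and $b_*=2.67$, neither $\kappa$ nor the overshoot is negligible, and the numerical accuracy of our limits has not been examined.

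\section*{References}

\begin{description}
\item[{\rm Bakirov, N. K., Sz\'ekely, G. J., 2006.}] Student's $t$-test for Gaussian scale mixtures. {\em Journal of Mathematical Sciences} {\bf 139}, 6497--6505.
\item[{\rm Chan, H. P., Lai, T. L., 2003.}] Saddlepoint approximations and nonlinear boundary crossing probabilities of Markov random walks. {\em Annals of Applied Probability} {\bf 13}, 395--429.
\item[{\rm Efron, B., 1969.}] Student's $t$-test under symmetry conditions. {\em Journal of the American Statistical Association} {\bf 64}, 1278--1302.
\item[{\rm H\"usler, J., 1990.}] Extreme values and high boundary crossings of locally stationary Gaussian processes. {\em Annals of Probability} {\bf 18}, 1141--1158.
\item[{\rm Jing, B.-Y., Shao, Q.-M., Wang, Q., 2003.}] Self-normalized Cram\'er-type large deviations for independent random variables. {\em Annals of Probability} {\bf 31}, 2167--2215.
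\item[{\rm K\"ohne, J., Mies, F., 2025.}] At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
\item[{\rm Liu, S.-H., Shao, Q.-M., Shi, H., Xu, J.-Y., 2026.}] Sharp Cram\'er-type moderate deviation bounds for the self-normalized maximum of partial sums. arXiv:2610.21975.
\item[{\rm Liu, W., Shao, Q.-M., Wang, Q., 2013.}] Self-normalized Cram\'er type moderate deviations for the maximum of sums. {\em Bernoulli} {\bf 19}, 1006--1027.
\item[{\rm Pickands, J., 1969.}] Upcrossing probabilities for stationary Gaussian processes. {\em Transactions of the American Mathematical Society} {\bf 145}, 51--73.
\item[{\rm Sadov, S., 2016.}] Lower bound for cyclic sums of Diananda type. {\em Archiv der Mathematik} {\bf 106}, 135--144.
\item[{\rm Shao, Q.-M., 1999.}] A Cram\'er type large deviation result for Student's $t$-statistic. {\em Journal of Theoretical Probability} {\bf 12}, 385--398.
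\item[{\rm Sheremet, D., 2026.}] The sharp Sadov constant and local spectral stability for Shapiro--Diananda cyclic sums. arXiv:2606.05504.
\item[{\rm Siegmund, D., Yakir, B., Zhang, N., 2010.}] Tail approximations for maxima of random fields by likelihood ratio transformations. {\em Sequential Analysis} {\bf 29}, 245--262.
\item[{\rm Walther, G., 2022.}] Tail bounds for empirically standardized sums. arXiv:2109.06371.
\item[{\rm Wang, Q., 2011.}] Refined self-normalized large deviations for independent random variables. {\em Journal of Theoretical Probability} {\bf 24}, 307--329.
\item[{\rm Wu, Y., 2022.}] Sequential detection of transient signals with exponential family distribution. arXiv:2206.11471.
\end{description}
\end{document}
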